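# Optimal product design against a few incumbent brands: Approximation thresholds and algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** The share-of-choices problem is considered for markets in which the status-quo items are drawn from $B$ brands and each consumer's utility depends on at most $d$ attributes. Let $\rho_d=d^{-1}(1-1/d)^{d-1}$. For all fixed $d\ge2$ and $B\ge1$, with no limit on the number of levels, the best performance ratio attainable in polynomial time is shown to be exactly $\rho_d/B$ unless P = NP. For a product line whose size is part of the input, it is exactly $1-\exp(-\rho_d/B)$. Both ratios are attained by imitating existing brands. If all attributes are dichotomous and $B\le d$, the threshold is $(9+o(1))\rho_d/B$ as $d\to\infty$. In this case the algorithm is randomized, and the matching bound uses the Unique Games Theorem and assumes NP $\not\subseteq$ BPP.

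**Keywords:** Approximation thresholds, share of choices, product lines, semidefinite programming, conjoint analysis

## 1. Introduction

In conjoint analysis, a product is described by one level of each of several attributes. A consumer's utility for it is the sum of her part worths for these levels, and she switches to it if this exceeds the utility of her status-quo item. The share-of-choices problem asks for the product to which the most consumers switch. Kohli and Krishnamurti (1989) prove that the problem is NP-hard, propose two heuristics, and show that neither has a positive worst-case ratio. They also pose the problem of building a product line from attribute levels, for which Kohli and Sukumar (1990) give heuristics.

The two worst-case examples of Kohli and Krishnamurti have a feature in common. The first needs only two distinct status-quo items, and the second only one. In both, an optimal product is obtained by changing one attribute of a status-quo item. This suggests measuring difficulty by the number $B$ of distinct status-quo items, or *brands*. We combine it with the largest number $d$ of attributes that matter to one consumer, and ask:

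(i) What performance ratio can be guaranteed in polynomial time, as a function of $B$ and $d$?

(ii) Can an efficient algorithm guarantee more than is obtained by imitating an existing brand?

Earlier results do not settle these questions. With $I$ consumers and no restrictions, a ratio of $I^{-1+\epsilon}$ is NP-hard to attain, by reduction from independent set (Amaldi and Kann, 1995; Zuckerman, 2007). With dichotomous attributes and arbitrary status-quo items, any conjunction of $d$ literals can represent a consumer. The threshold is then of order $d/2^d$ (Charikar, Makarychev and Makarychev, 2009; Chan, 2016; see Makarychev, 2026, for a recent refinement).

For one brand, three results based on unique games apply. Independent set in bounded-degree graphs limits the ratio to $O(\log^2d/d)$ (Austrin, Khot and Safra, 2011), which is the best earlier bound for large $d$ known to us. Lee's (2015) bound for generalized directed cuts gives $1/4$ for $d=2$. Raghavendra (2008) identifies the threshold for fixed $d$ and a fixed number of levels with a semidefinite integrality gap, but does not give its value. We know of no earlier bound in terms of $B$.

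Let

$$\rho_d=\max_{0\le q\le1}q(1-q)^{d-1}=\frac1d\Big(1-\frac1d\Big)^{d-1},\qquad \frac1{ed}<\rho_d<\frac1{e(d-1)}. \tag{1}$$

If the number of levels is unrestricted and P $\ne$ NP, the answer to (i) is $\rho_d/B$ for every fixed $d\ge2$ and $B\ge1$. For lines of unrestricted size it is $1-\exp(-\rho_d/B)$. In both cases the answer to (ii) is no. Dichotomous attributes behave differently. For large $d$, a randomized algorithm improves the single-product guarantee by a factor approaching 9. By the Unique Games Theorem, this factor is best possible for $B\le d$ unless NP $\subseteq$ BPP.

Section 2 proves the three hardness results. Section 3 gives a vector representation of the dichotomous problem. Section 4 describes two heuristics, and Section 5 shows that their worst-case ratios match the bounds.

## 2. Intractability of approximation with few brands

Let $\Theta$ be the set of consumers and $\Omega=\{1,\dots,K\}$ the set of attributes. Let $c_{ijk}$ be consumer $i$'s part worth for level $j$ of attribute $k$, minus her part worth for her status-quo level of that attribute. A profile $p=(j_1,\dots,j_K)$ *wins* consumer $i$ if $\sum_kc_{ij_kk}>0$. A *line* of $M$ profiles wins her if one of its members does. The product-line problem is to find, given $M$, a line that wins the most consumers.

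Let $\Omega_i$ be the set of attributes $k$ with $c_{ijk}\neq0$ for some $j$. In a *$(B,d)$-market*, there are at most $B$ distinct status-quo profiles and $|\Omega_i|\le d$ for all $i$. The customers of brand $b$ form the set $\Theta_b$.

An algorithm *attains ratio* $r$ if, on every instance, it wins in expectation at least $r$ times the optimal number $n(\mathrm{OPT})$. Our hardness results are gap reductions from satisfiability. They exclude deterministic algorithms unless P = NP, and randomized algorithms unless NP $\subseteq$ BPP. In all of them $c_{ijk}\in\{-1,0,1\}$, and no consumer prefers another existing brand to her own.

### *Single products*

A *label-cover instance* consists of a bipartite graph with sides $U$ and $V$, label sets $A$ for $U$ and $A'$ for $V$, and a map $\pi_{uv}:A'\to A$ for each edge. A labelling satisfies $uv$ if the label of $v$ projects under $\pi_{uv}$ to the label of $u$. The *value* is the largest fraction of edges that can be satisfied.

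For every $\eta>0$, it is NP-hard to distinguish value 1 from value at most $\eta$. This holds with label sets of constant size and with all $u\in U$ of the same degree $D$ (Arora et al., 1998; Raz, 1998). Replacing each $v$ by equally many copies preserves the value, so we assume $D\ge d^2/\eta$. A *star* $(u;v_1,\dots,v_d)$ is a vertex $u\in U$ with an ordered list of $d$ distinct neighbours.

The first two reductions use $V$ as the set of attributes. Each attribute has *old* levels $1,\dots,B$, and brand $b$ has level $b$ everywhere. All other levels are *new*, and each carries a label in $A'$.

Each consumer has a star, a brand $b$, and a rule that declares certain new levels of $v_1,\dots,v_d$ *acceptable*. Her relative part worths on these attributes are

- $+1$ for an acceptable level of $v_1$;
- $0$ for level $b$, and for an acceptable level of $v_2,\dots,v_d$;
- $-1$ for every other level.

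They are zero on all other attributes. She is therefore won exactly when $v_1$ is at an acceptable level and each other $v_l$ is at an acceptable level or at level $b$.

For a fixed profile, choose a star and a brand $b$ uniformly and independently. Let $E_1$ be the event that $v_1$ is at a new level and $v_2,\dots,v_d$ are all at level $b$. Let $E_2$ be the event that $v_1$ and some other $v_l$ are at new levels whose labels project to the same label of $u$.

**Lemma 1.** *If $d\ge 2$ and the value is at most $\eta$, then every profile satisfies $\Pr(E_1)\le\rho_d/B+\eta$ and $\Pr(E_2)\le d\eta$.*

**Proof.** Drawing the $v_l$ independently from the neighbours of a uniform $u$ changes any probability by at most $d^2/D\le\eta$. Consider such independent draws. Given $u$, let $q$ be the fraction of its neighbours at new levels and $q_b$ the fraction at level $b$. The conditional probability of $E_1$ is

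$$\frac1B\sum_bq\,q_b^{d-1}\le\frac1B\,q(1-q)^{d-1}\le\frac{\rho_d}B .$$

Next, give each $v$ the label carried by its level, or any label if the level is old. Give each $u$ the projected label of a random neighbour. The expected fraction of satisfied edges is the probability that the labels of $v_1$ and $v_l$ have the same projection, for any fixed $l>1$. This probability is thus at most $\eta$. Sum over the $d-1$ choices of $l$. ∎

**Theorem 1.** *For all fixed $d\ge2$, $B\ge1$ and $\epsilon>0$, it is NP-hard to attain ratio $\rho_d/B+\epsilon$ for the share-of-choices problem in $(B,d)$-markets. The number of levels used depends only on $d$, $B$ and $\epsilon$.*

**Proof.** Let the new levels be the labels in $A'$. Create one consumer for each star, brand $b$ and label $a\in A$. For her, a new level of $v_l$ is acceptable if it projects to $a$. Let $Z$ be $B$ times the number of stars.

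*Case 1. The value is 1.* Use a satisfying labelling of $V$ as the profile. For each star and brand, it wins the consumer for whom $a$ is the label of $u$. Hence $n(\mathrm{OPT})\ge Z$.

*Case 2. The value is at most $\eta$.* For each star and brand, a profile wins at most one consumer, because the level of $v_1$ determines $a$. It does so only if $E_1$ or $E_2$ occurs. By Lemma 1,

$$n(\mathrm{OPT})\le Z\big(\rho_d/B+(d+1)\eta\big).$$

Take $\eta<\epsilon/(d+1)$. ∎

### *Product lines*

For lines, the reduction must also force different products to win overlapping groups of consumers. We use Feige's (1998) theorem on maximum coverage, in the form given by Ezra, Feldman and Schlesinger (2024). The input is a finite set $X$, an integer $M$, and a family of subsets of $X$, each of size $|X|/M$. For every $\eta>0$, it is NP-hard to distinguish between two cases:

(a) some $M$ of the subsets cover $X$;

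(b) for each $N\le M$, any $N$ of the subsets cover at most a fraction $1-e^{-N/M}+\eta$ of $X$.

We may assume $M\ge1/\eta$, since smaller $M$ can be handled by enumeration.

**Theorem 2.** *For all fixed $d\ge2$, $B\ge1$ and $\epsilon>0$, it is NP-hard to attain ratio $1-\exp(-\rho_d/B)+\epsilon$ for the product-line problem in $(B,d)$-markets, when $M$ and the number of levels are part of the input. This holds even if some line wins every consumer.*

**Proof.** Reduce the same formula to a label-cover instance and to a coverage instance. The new levels are the pairs $(a',S)$, where $a'\in A'$ is the label carried and $S$ is a subset in the family. Create one consumer for each star, brand $b$ and function $\phi:A\to X$. There are polynomially many consumers because $|A|$ is constant. Level $(a',S)$ of $v_l$ is acceptable if

$$\phi(\pi_{uv_l}(a'))\in S. \tag{2}$$

*Case 1. The formula is satisfiable.* Let $\ell$ be a satisfying labelling and let $S_1,\dots,S_M$ cover $X$. In the $h$-th profile, give each $v$ the level $(\ell(v),S_h)$. Every consumer has $\phi(\ell(u))\in S_h$ for some $h$, and is won by that profile.

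*Case 2. The formula is unsatisfiable.* Fix a line and choose a consumer uniformly. Her values $\phi(a)$ are uniform and independent of one another, of the star and of $b$. A profile can win her in three ways.

First, $E_2$ may occur. The level of $v_1$ must also be acceptable, so this has probability at most $d\eta/M$ for each profile.

Second, neither $E_1$ nor $E_2$ may occur. Then $v_1$ and some other $v_l$ are at new levels with different projected labels. Given the star, fix one such $l$. Both levels must be acceptable, which has probability $1/M^2$. Over the whole line, these two ways contribute at most $d\eta+1/M\le(d+1)\eta$.

Third, $E_1$ may occur. Given the star and $b$, let $N$ be the number of profiles for which it does. By Lemma 1,

$$\mathbb E[N/M]\le\rho_d/B+\eta. \tag{3}$$

Group these $N$ profiles by the projected label $a$ of their level of $v_1$. Suppose group $a$ has $\beta_aM$ members, whose subsets at $v_1$ cover a fraction $C_a$ of $X$. We claim that

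$$1-C_a\ge e^{-\beta_a}-\sqrt\eta\,\beta_a. \tag{4}$$

If $\beta_a>\sqrt\eta$, this follows from (b). Otherwise it follows from $C_a\le\beta_a$ and $1-\beta_a\ge e^{-\beta_a}-\beta_a^2/2$.

In a product of numbers in $[0,1]$, lowering one factor lowers the product by no more than the same amount. Hence, by (4), the conditional probability that one of the $N$ profiles wins is

$$1-\prod_a(1-C_a)\le1-e^{-N/M}+\sqrt\eta .$$

The right side is concave and increasing in $N$. Using (3) and adding the first two ways, the line wins at most a fraction

$$1-\exp(-\rho_d/B)+\sqrt\eta+(d+2)\eta$$

of the consumers. Take $\eta$ small enough. ∎

### *Dichotomous attributes*

A *unique game* is a label-cover instance, with arbitrary degrees, in which $A=A'=\{1,\dots,R\}$ and every $\pi_{uv}$ is a permutation. The Unique Games Theorem states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. It was conjectured by Khot (2002) and is proved in a recent preprint (OpenAI, 2026). Of our theorems, only Theorem 3 depends on it.

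The reduction follows the long-code method of Khot et al. (2007). Matching second moments with those of a positively correlated distribution is an idea of Austrin and Håstad (2013). What is specific to the present problem is the distribution in Table 1 and a set of attributes that prevents a product from serving two brands at once.

Consider $\{0,1\}^R$ with independent bits of mean $1/3$, or of mean $1/2$. Let $T_\lambda f(z)$ be the expectation of $f$ when each bit of $z$ is independently redrawn with probability $1-\lambda$. Fix $\xi\in(0,1)$. In terms of the orthonormal Fourier expansion, define

$$\mathrm{Inf}_a(f)=\sum_{S\ni a}(1-\xi)^{|S|}\hat f(S)^2 .$$

This is convex in $f$. If $f$ takes values in $[0,1]$, each influence is at most 1 and their sum is at most $1/\xi$.

Let $\mu$ be a distribution on $\{0,1\}^s$. To *sample strings* $z_1,\dots,z_s\in\{0,1\}^R$ from $\mu$, draw $(z_1(a),\dots,z_s(a))$ from $\mu$ independently for each coordinate $a$. Then independently redraw each bit from its marginal with probability $\xi$. The next lemma is a standard invariance principle (Mossel, 2010). The Appendix gives a proof.

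**Lemma 2.** *For all $s$, $\xi$ and $\delta>0$ there is a $\tau>0$, independent of $R$, with the following property. Let $\mu$ and $\nu$ on $\{0,1\}^s$ have the same first and second moments, with all means $1/3$ or all means $1/2$. Let $f_1,\dots,f_s:\{0,1\}^R\to[0,1]$ have all influences at most $\tau$. Then the values of $\mathbb E\prod_lf_l(z_l)$ for strings sampled from $\mu$ and from $\nu$ differ by at most $\delta$.*

We also use Borell's (1982) inequality. For unbiased bits, $f\ge0$, $\beta<\alpha\le1$ and $0\le\lambda\le\sqrt{(1-\alpha)/(1-\beta)}$, it states that $\|T_\lambda f\|_\beta\ge\|f\|_\alpha$.

Take $\alpha=1/2$ and $\beta=-3$. If $0\le f\le1$ and $\mathbb Ef\ge1/4$, then $\|f\|_{1/2}\ge1/16$, and so $\mathbb E(T_\lambda f)^{-3}\le16^3$ for $\lambda\le1/\sqrt8$. Since $(1-q)^t\le e^{-tq}\le6/(tq)^3$, such $f$ and $\lambda$ satisfy

$$\mathbb E\big[(1-T_\lambda f)^t\big]\le2^{15}t^{-3}. \tag{5}$$

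**Theorem 3.** *For every $\epsilon>0$ there is a $d_0$ such that, for all fixed $d\ge d_0$ and $1\le B\le d$, it is NP-hard to attain ratio $(9+\epsilon)\rho_d/B$ for the share-of-choices problem in $(B,d)$-markets with dichotomous attributes.*

**Proof.** Put $t=\lceil d^{3/4}\rceil$, $m=d-t$, $\xi=d^{-2}$ and $\delta=d^{-3}$. Let $\tau\le1$ satisfy Lemma 2 for both $s=m$ and $s=t$. Start from a unique game with

$$\eta=\frac{\delta\xi\tau^2}{4(B+1)} .$$

Define a distribution $\mu$ on $\{0,1\}^d$ by choosing a state from Table 1 and then drawing the bits independently.

**Table 1.** Probability that a bit equals 1 in each state

| State | Probability of state | Bit 1 | Bits $2,\dots,m$ | Bits $m+1,\dots,d$ |
|---|---|---|---|---|
| 1 | 1/9 | 1 | 0 | 0 |
| 2 | 2/9 | 1 | 3/4 | 9/16 |
| 3 | 6/9 | 0 | 1/4 | 9/16 |

Each of the first $m$ bits has mean $1/3$, and the product of any two has mean $1/6$. This includes pairs containing bit 1. The same moments arise under the distribution $\nu'$ in which bit 1 is drawn in the same way as bits $2,\dots,m$.

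Each of the last $t$ bits has mean $1/2$, and the product of any two has mean $9/32$. The same moments arise under the distribution $\nu''$ of $t$ independent noisy copies of one unbiased bit, each having correlation $1/\sqrt8$ with it.

*The market.* For $v\in V$, $z\in\{0,1\}^R$ and $\sigma\in\{0,1\}^B$, create a *main* attribute $(v,z)$ and an *anchor* attribute $(v,z,\sigma)$. All attributes have levels 0 and 1. Brand $b$ has level 0 on main attributes and level $\sigma_b$ on $(v,z,\sigma)$.

Generate a consumer as follows. Choose $b$ uniformly, choose $u$ in proportion to its degree, and choose independent uniform neighbours $v_1,\dots,v_d$. Sample strings $z_1,\dots,z_d$ from $\mu$, and draw $\sigma^{m+1},\dots,\sigma^d$ independently and uniformly. Her attributes are

$$k_l=\begin{cases}(v_l,\ z_l\circ\pi_{uv_l})&\text{if } l\le m,\\ (v_l,\ (z_l\circ\pi_{uv_l})\oplus\sigma^l_b,\ \sigma^l)&\text{if } l>m,\end{cases}$$

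where $\oplus$ adds one bit to every coordinate modulo 2. Departing from brand $b$ has relative part worth $-1$ on each of $k_2,\dots,k_d$. It has relative part worth $+1$ on $k_1$, unless $k_1$ is also one of these. Thus she is won exactly when the profile differs from brand $b$ on $k_1$ and agrees with it on $k_2,\dots,k_d$.

The experiment has a polynomial number $Q$ of outcomes. Represent an outcome of probability $w$ by $\lfloor wQ/\delta\rfloor$ identical consumers. For every profile, $\delta/Q$ times the number won is then within $\delta$ of the probability of winning.

*Case 1. A labelling $\ell$ satisfies a fraction $1-\eta$ of the edges.* Give $(v,z)$ and $(v,z,\sigma)$ the level $z(\ell(v))$. If all $d$ sampled edges are satisfied, then $k_l$ departs from brand $b$ exactly when $z_l(\ell(u))=1$. The consumer is then won if coordinate $\ell(u)$ is in state 1 and none of its bits is redrawn. The probability of winning is at least

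$$(1-d\eta)(1-d\xi)/9. \tag{6}$$

*Case 2. The value is at most $\eta$.* Fix a profile. Let $f_{v,0}(z)$ be the level of $(v,z)$. For $1\le b\le B$, let $f_{v,b}(z)$ be the probability over $\sigma$ that the level of $(v,z\oplus\sigma_b,\sigma)$ differs from $\sigma_b$. For $0\le j\le B$, let $f_{u,j}(z)$ be the average of $f_{v,j}(z\circ\pi_{uv})$ over the neighbours $v$ of $u$. Influences refer to mean $1/3$ when $j=0$ and mean $1/2$ otherwise. Given $u$ and $b$, the probability of winning is

$$\mathbb E\Big[f_{u,0}(z_1)\prod_{l=2}^m\big(1-f_{u,0}(z_l)\big)\prod_{l=m+1}^d\big(1-f_{u,b}(z_l)\big)\Big]. \tag{7}$$

Call $u$ *exceptional* if $\mathrm{Inf}_a(f_{u,j})>\tau$ for some $a$ and $j$, and label it with such an $a$. For each $v$, list the coordinates with influence at least $\tau/2$ on some $f_{v,j}$. The list has at most $2(B+1)/(\xi\tau)$ members. If it is nonempty, label $v$ with a random member.

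By convexity, an exceptional $u$ with label $a$ has $\pi_{uv}^{-1}(a)$ on the lists of at least a fraction $\tau/2$ of its neighbours. Therefore

$$\eta\ge\Pr(u\text{ is exceptional})\cdot\frac{\xi\tau^2}{4(B+1)},$$

and $u$ is exceptional with probability at most $\delta$.

Suppose $u$ is not exceptional. Drop the last $t$ factors in (7) and use Lemma 2 to pass to $\nu'$. Given the states of all coordinates, $z_1,\dots,z_m$ are now independent and identically distributed. The conditional expectation therefore has the form $q(1-q)^{m-1}$. Hence (7) is at most $\rho_m+\delta$ for every $b$.

A smaller bound holds for all brands but one. The mean of $f_{u,b}$ is the probability that $(v,z,\sigma)$ is not at level $\sigma_b$, for a random neighbour $v$ and uniform $z$ and $\sigma$. For $b\ne b'$,

$$\mathbb Ef_{u,b}+\mathbb Ef_{u,b'}\ge\Pr(\sigma_b\ne\sigma_{b'})=1/2.$$

Thus $\mathbb Ef_{u,b}\ge1/4$ for all but at most one $b$. For these brands, drop the first $m$ factors in (7) and pass to $\nu''$. The expectation becomes $\mathbb E[(1-T_\lambda f_{u,b})^t]$ with $\lambda=(1-\xi)/\sqrt8$. By (5), expression (7) is at most $2^{15}t^{-3}+\delta$.

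Averaging over $u$ and $b$, the probability of winning is at most

$$\rho_m/B+2^{15}t^{-3}+2\delta. \tag{8}$$

As $d\to\infty$, we have $\rho_m/\rho_d\to1$. Also $t^{-3}\le d^{-9/4}$, whereas $\rho_d/B\ge1/(ed^2)$. So (8) is $(1+o(1))\rho_d/B$, uniformly for $B\le d$. Expression (6), less the rounding error $\delta$, tends to $1/9$. ∎

## 3. Vector representation and formulation

The probability $1/9$ in Table 1 has a geometric meaning, which leads to a matching algorithm. Let the attributes be dichotomous and consider only the customers of one brand $b$. Write $x_k=1$ if attribute $k$ is changed from its level in this brand, and $x_k=0$ otherwise. Let $c_{ik}$ be the relative part worth of the change. Let $\Omega_i^+$ and $\Omega_i^-$ be the sets of attributes on which it is positive and negative.

Call consumer $i$ *selective* if $|\Omega_i^+|\le8$. Let $\Pi$ be the set of pairs $(i,k)$ with $i$ selective and $k\in\Omega_i^+$. If a profile wins a selective consumer $i$, set $y_{ik}=1$ for one changed attribute $k$ with the largest $c_{ik}$. Set all other $y_{ik}$ to zero. When $y_{ik}=1$, her gains total at most $8c_{ik}$, and so do her losses.

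Replacing the constant 1 by a unit vector $x_0$, and the variables by vectors, gives the following semidefinite relaxation.

$$\text{Maximize}\quad\sum_{(i,k)\in\Pi}\alpha_{ik} \tag{9}$$

subject to

$$\|x_0\|^2=1,\qquad\langle x_k,x_0\rangle=\|x_k\|^2\quad\text{for all }k\in\Omega, \tag{10}$$

and, for all $(i,k)\in\Pi$,

$$\alpha_{ik}=\|y_{ik}\|^2=\langle y_{ik},x_0\rangle=\langle y_{ik},x_k\rangle, \tag{11}$$

$$\langle y_{ik},x_l\rangle\ge0\quad\text{for all }l\in\Omega_i^-, \tag{12}$$

$$\sum_{l\in\Omega_i^-}|c_{il}|\,\langle y_{ik},x_l\rangle\le8c_{ik}\alpha_{ik}. \tag{13}$$

All vectors have length at most 1. As is customary, we treat the program as solved exactly. Exponentially small numerical errors are absorbed in the slack $\gamma$ below.

Fix $\gamma\in(0,1/9)$. Call a pair *strong* if $\alpha_{ik}\ge1/9+4\gamma$ in the optimal solution. Let $G_b$ be the number of strong pairs, and let $P_b=\sum_{i\in\Theta_b}|\Omega_i^+|$. The optimum of (9) is at most $(1/9+4\gamma)|\Pi|+G_b$, and at most $(P_b-|\Pi|)/9$ consumers are not selective. Hence no profile wins more than

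$$(1/9+4\gamma)P_b+G_b \tag{14}$$

customers of brand $b$.

Define the angle $\varphi\in(0,\pi/4)$ by $\cos^2\varphi=(1+27\gamma)/(2+45\gamma)$.

**Lemma 3.** *Let $(i,k)$ be strong and put $W=x_0-2x_k-3y_{ik}$. If $\langle y_{ik},x_l\rangle\le\gamma$, then $x_l-x_k$ has length at least $1/9$ and makes an angle of at most $\varphi$ with $W$.*

**Proof.** Write $\Delta=x_l-x_k$ and $\alpha=\alpha_{ik}$. First, $\|\Delta\|\ge-\langle y_{ik},\Delta\rangle\ge\alpha-\gamma\ge1/9$.

By (10), $\|x_0-2x_k\|^2=1$ and $\langle x_0-2x_k,\Delta\rangle=\|\Delta\|^2$. Together with (11), these give

$$\|W\|^2=1+15\alpha,\qquad\langle W,\Delta\rangle\ge\|\Delta\|^2+3(\alpha-\gamma)\ge\sqrt{12(\alpha-\gamma)}\,\|\Delta\| .$$

The cosine of the angle is thus positive, and its square is at least $12(\alpha-\gamma)/(1+15\alpha)$. This expression increases with $\alpha$ and equals $\cos^2\varphi$ at $\alpha=1/9+4\gamma$. ∎

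The value $1/9$ is thus the point at which this bound on the angle falls below $45^\circ$.

## 4. Heuristics

### *The imitation heuristic*

This heuristic starts from an existing brand and replaces some of its levels by the most widely liked alternatives. It is a deterministic version of changing each attribute with probability $1/d$. Sampling of this kind is used by Balcan and Blum (2007) for pricing and by Aouad et al. (2018) for assortments. The first two steps are performed for each brand $b$.

*Initialization.* For each attribute $k$, choose a level $j(k)$ that maximizes the number of $i\in\Theta_b$ with $c_{i,j(k),k}>0$. Let $P_b$ be the sum of these $K$ maxima. For dichotomous attributes, this agrees with the definition in Section 3. Set every $q_k=1/d$, and define

$$\Psi(q)=\sum_{i\in\Theta_b}\ \sum_{k:\,c_{i,j(k),k}>0}q_k\prod_{l\in\Omega_i\setminus\{k\}}(1-q_l). \tag{15}$$

*Recursion.* For $k=1,\dots,K$, reset $q_k$ to whichever of 0 and 1 gives the larger $\Psi$. Use level $j(k)$ if $q_k=1$, and the level of brand $b$ otherwise.

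*Termination.* Of the resulting profiles, return one that wins the most consumers.

To construct a line, apply the heuristic up to $M$ times, each time deleting the consumers already won. The running time is polynomial even if $B$ and $d$ are part of the input.

### *The semidefinite heuristic*

This heuristic applies to dichotomous attributes. Put $L=\sqrt{2\ln(4d)}$. The first two steps are again performed for each brand.

*Initialization.* Solve (9)–(13).

*Rounding.* Draw a standard Gaussian vector $g$ and an independent threshold $h$, uniform on $[-L-5,L+5]$. Mark attribute $k$ if $\langle g,x_k\rangle>h$. Change each marked attribute independently with probability $\gamma/16$.

*Termination.* Return the best of these profiles and the profile found by the imitation heuristic.

The marking step adapts the threshold rounding of Karger, Motwani and Sudan (1998).

## 5. Performance evaluation

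### *Worst-case analysis of the imitation heuristic*

**Theorem 4.** *In $(B,d)$-markets with $d\ge2$, the imitation heuristic attains ratio $\rho_d/B$ for a single product and $1-\exp(-\rho_d/B)$ for a line.*

**Proof.** A consumer who is won has a positive relative part worth for at least one selected level. Hence $n(\mathrm{OPT})\le\sum_bP_b$.

Initially $\Psi\ge\rho_dP_b$. Because $\Psi$ is affine in each $q_k$, it never decreases. At the end, each consumer has at most one nonzero term in (15), and is won if she has one. So the profile built from brand $b$ wins at least $\rho_dP_b$ consumers. The best brand gives the first ratio.

For lines we use the standard greedy argument (Hochbaum and Pathria, 1998). If $n$ consumers have been won so far, some member of an optimal line wins at least $(n(\mathrm{OPT})-n)/M$ of the others. Each round therefore closes at least a fraction $\rho_d/(BM)$ of the gap to $n(\mathrm{OPT})$. After $M$ rounds the gap is at most $\exp(-\rho_d/B)\,n(\mathrm{OPT})$. ∎

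The graph representation of Kohli and Krishnamurti also allows interactions between successive attributes. These do not change the threshold.

**Corollary 1.** *Fix $d\ge2$, $B\ge1$ and $\epsilon>0$. Suppose consumer $i$'s utility may include interactions between attributes $k$ and $k+1$ whenever both belong to her set $\Omega_i$ of at most $d$ attributes. For a single product with unrestricted levels, ratio $\rho_d/B-\epsilon$ is attainable in polynomial time, and ratio $\rho_d/B+\epsilon$ is NP-hard to attain.*

**Proof.** Hardness follows from Theorem 1. For the algorithm, use Baker's (1994) shifting method. Cut the attribute sequence at every $H$-th gap, where $H=\lceil d/\epsilon\rceil$, trying all $H$ offsets. Delete each consumer who has an interaction across a cut. She is deleted for fewer than $d$ offsets, so some offset retains a fraction $1-\epsilon$ of the consumers won by the optimum.

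Merge each block into one composite attribute, which has polynomially many levels. The remaining consumers form a $(B,d)$-market without interactions, and Theorem 4 applies. ∎

### *Worst-case analysis of the semidefinite heuristic*

**Theorem 5.** *For every $\epsilon>0$ there are $\gamma$ and $d_0$ such that, for all $d\ge d_0$ and all $B$, the semidefinite heuristic attains ratio $(9-\epsilon)\rho_d/B$ for the share-of-choices problem in $(B,d)$-markets with dichotomous attributes.*

**Proof.** Fix a brand $b$ and a strong pair $(i,k)$. We bound the probability that the rounding wins consumer $i$. Let $\Lambda$ be the set of $l\in\Omega_i^-$ with $\langle y_{ik},x_l\rangle\le\gamma$, and put $\Delta_l=x_l-x_k$. With $W$ as in Lemma 3, write

$$g=-sW/\|W\|+g',$$

where $g'$ is orthogonal to $W$. Then $s$ is standard normal and independent of $g'$.

For $l\in\Lambda$, the variable $\langle g',\Delta_l\rangle$ is centred normal with standard deviation at most $\|\Delta_l\|\sin\varphi$. It exceeds $L\|\Delta_l\|\sin\varphi$ with probability at most $e^{-L^2/2}=1/(4d)$. Also $|\langle g',x_k\rangle|>2$ with probability at most $1/4$. With probability at least $1/2$, none of these events occurs.

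Independently, $L\tan\varphi+1\le s\le L\tan\varphi+2$ with probability at least

$$(2\pi)^{-1/2}\exp\big(-(L\tan\varphi+2)^2/2\big)=d^{-\tan^2\varphi-o(1)} .$$

When the conditions on $g'$ and $s$ both hold, $|\langle g,x_k\rangle|\le L+4$. Moreover, by Lemma 3, every $l\in\Lambda$ satisfies

$$\langle g,\Delta_l\rangle\le(-s\cos\varphi+L\sin\varphi)\|\Delta_l\|\le-\|\Delta_l\|\cos\varphi<-1/13 .$$

The threshold $h$ then falls in the interval of length $1/13$ just below $\langle g,x_k\rangle$ with probability $1/(26(L+5))$. In that case $k$ is marked and no member of $\Lambda$ is marked.

By (12) and (13), the sum of $|c_{il}|$ over $l\in\Omega_i^-\setminus\Lambda$ is at most $8c_{ik}/\gamma$. Given the marks, the expected loss from changing these attributes is therefore at most $c_{ik}/2$. By Markov's inequality, the loss is less than $c_{ik}$ with probability at least $1/2$. Independently, $k$ is changed with probability $\gamma/16$. If both happen, consumer $i$ is won.

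For fixed $\gamma$, she is thus won with probability at least $d^{-\tan^2\varphi-o(1)}$. Since $\tan^2\varphi<1$, this exceeds $8\rho_d/\gamma$ for all $d\ge d_0(\gamma)$. Each consumer belongs to at most eight pairs, so the rounding wins at least $\rho_dG_b/\gamma$ consumers in expectation.

Let $n$ be the expected number won by the whole heuristic. For every $b$, we have shown that $G_b\le\gamma n/\rho_d$. The proof of Theorem 4 gives $P_b\le n/\rho_d$. Summing (14) over the brands,

$$n(\mathrm{OPT})\le B\,(1/9+5\gamma)\,n/\rho_d .$$

Choose $\gamma$ so that $9/(1+45\gamma)\ge9-\epsilon$. ∎

Table 2 collects the matching bounds.

**Table 2.** Approximation thresholds in $(B,d)$-markets, for fixed $B\ge1$ and $d\ge2$

| Problem | Threshold | Hardness | Algorithm |
|---|---|---|---|
| One product, unrestricted levels | $\rho_d/B$ | Theorem 1 | Theorem 4 |
| Line, unrestricted size and levels | $1-\exp(-\rho_d/B)$ | Theorem 2 | Theorem 4 |
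| One product, two levels, $B\le d$, $d\to\infty$ | $(9+o(1))\rho_d/B$ | Theorem 3 (unique games) | Theorem 5 (randomized) |

## 6. Conclusion

Bounding the number of brands and the number of attributes that matter to a consumer gives the share-of-choices problem a positive worst-case guarantee. When levels are unrestricted, imitating existing brands attains the best such guarantee for one product and for a line, unless P = NP. With dichotomous attributes, large $d$ and $B\le d$, the single-product guarantee can be improved by a factor of $9+o(1)$. Under the assumptions stated in Section 2, it can be improved no further.

Several cases remain open. For a fixed number of levels greater than two and $B\le d$, our results place the threshold between $\rho_d/B$ and $(9+o(1))\rho_d/B$, but do not determine the constant. For dichotomous attributes, they do not describe how the threshold passes from order $1/(dB)$ to order $d/2^d$ as $B$ grows. The exact threshold for lines of a fixed size is also not determined here. Finally, the analysis concerns the worst case only, and the heuristics have not been tested on conjoint data.

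## Appendix. Proof of the invariance lemma

Put $F_l=T_{1-\xi}f_l$. Redrawing bits has the same effect as replacing each $f_l$ by $F_l$, so we compare $\mathbb E\prod_lF_l(z_l)$ without redrawing. Change the distribution from $\mu$ to $\nu$ one coordinate at a time. At every stage, each single string $z_l$ has the same product distribution.

At coordinate $a$, write $F_l=\bar F_l+Y_l$, where $\bar F_l$ is the average of $F_l$ over bit $a$. Both terms are at most 1 in absolute value. Given the other coordinates, $\bar F_l$ is constant and $Y_l$ is affine in $z_l(a)$.

Expand the product. Terms with at most two factors $Y_l$ have the same expectation under $\mu$ and $\nu$, because the moments agree. By Hölder's inequality, every other term has expectation at most $\max_l\mathbb E|Y_l|^3$ in absolute value.

The hypercontractive inequality (O'Donnell, 2014, Chapter 10) gives a $\kappa\in(0,1]$, depending only on $\xi$, such that $\|T_{\sqrt{1-\xi}}f\|_{2+\kappa}\le\|f\|_2$ for all $f$, for bits of mean $1/3$ or $1/2$. Apply it to $T_{\sqrt{1-\xi}}(f_l-\bar f_l)$, whose squared 2-norm is $\mathrm{Inf}_a(f_l)$. This yields

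$$\mathbb E|Y_l|^3\le\mathbb E|Y_l|^{2+\kappa}\le\mathrm{Inf}_a(f_l)^{1+\kappa/2}\le\tau^{\kappa/2}\,\mathrm{Inf}_a(f_l).$$

Summing over the terms, the functions and the coordinates bounds the total change by $s2^{s+1}\tau^{\kappa/2}/\xi$. This is at most $\delta$ for small enough $\tau$. ∎
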